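\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sltl}{\mathrm{SLTL}}
\newcommand{\ltl}{\mathrm{LTL}}
\newcommand{\expspace}{\mathrm{EXPSPACE}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Pv}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\req}{\mathrm{req}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\DE}{\mathsf{DE}}
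\newcommand{\IT}{\mathsf{IT}}
\newcommand{\End}{\mathtt{End}}
\newcommand{\Bad}{\mathtt{Faulty}}

\title{Growth Spectra in Standpoint Linear Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A satisfiable formula of propositional standpoint logic needs only a few precisifications. In \emph{standpoint linear temporal logic} ($\sltl$), where precisifications are infinite state sequences, it may need infinitely many. We ask how fast they must multiply: how many distinct histories of length $n$ does each standpoint have to admit? For every satisfiable specification and every standpoint, we show that either the least possible growth is $\Theta(n^\gamma)$ for a rational $\gamma\in(0,1]$, or the growth can be made arbitrarily slow. Different standpoints compete, so we study the set of exponent vectors that can be achieved simultaneously, which we call the \emph{growth spectrum}. We characterise these sets completely. Within the polytope of vectors that respect the sharpening order, they are exactly the upward closed finite unions of rational polytopes. Membership in the spectrum is $\expspace$-complete, as is satisfiability, and the least exponents are computable in exponential space.
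\end{abstract}

\section{Introduction}

Standpoint logic models a point of view by the set of \emph{precisifications} that it regards as acceptable. Its good computational behaviour rests on a small model property: in the propositional case, linearly many precisifications suffice to satisfy any satisfiable formula~\cite{GR21}.

Gigante, G\'omez \'Alvarez and Lyon~\cite{GGL23} combined standpoints with $\ltl$, obtaining \emph{standpoint linear temporal logic} ($\sltl$), in which a precisification is an infinite sequence of states. Demri and Wa\l\k{e}ga~\cite{DW24} then showed that $\sltl$ is inter-reducible with the product logic $\ltl\times\mathrm{S5}$. Its satisfiability problem is therefore $\expspace$-complete, which corrects the bound stated in~\cite{GGL23}. They also gave a satisfiable formula all of whose models have infinitely many precisifications. For the related fragments of first-order temporal logic, the complexity of satisfiability in finite domains is known~\cite{HKKWZ03}, and so are upper bounds on the domain needed over a time line of bounded length~\cite{AMO22}.

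These results do not say what remains of the small model property when all models are infinite. There is a natural way to ask. Up to time $n$, a standpoint distinguishes only finitely many \emph{histories}, namely the prefixes of length $n$ of its precisifications. Their number counts the rival accounts of the past that the standpoint keeps open. How slowly can this number grow? Can one standpoint keep it small at the expense of another? To our knowledge, neither question has been considered for $\sltl$, nor the first for $\ltl\times\mathrm{S5}$.

We answer both for the logic of~\cite{GGL23}, in which modalities nest freely and sharpening statements are top-level axioms. We prove the following.
\begin{enumerate}
\item Each standpoint of a satisfiable specification has a rational \emph{exponent} $\gamma\in[0,1]$. It has $\Omega(n^\gamma)$ histories in every model. If $\gamma>0$, some model meets this bound, and if $\gamma=0$, there are models of arbitrarily slow growth (Corollary~\ref{cor:exponent}). Thus $n^{2/3}$ can be the optimal rate, whereas $\log n$ and $n/\log n$ cannot.
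\item The sets of simultaneously achievable exponent vectors are exactly the upward closed finite unions of rational polytopes, inside the polytope defined by the sharpening order (Theorem~\ref{thm:characterisation}).
\item Achievability of a rational vector is $\expspace$-complete, and exponents are computable in exponential space (Theorem~\ref{thm:complexity}).
\end{enumerate}
We also find that an exponent strictly between $0$ and $1$ is never attained by a model whose quasi-model is ultimately periodic (Corollary~\ref{cor:periodic}). Such rates are therefore invisible in the lasso-shaped structures that tableaux produce.

The closest precedent lies outside logic. Colcombet, Daviaud and Zuleger~\cite{CDZ14} proved that the asymptotic behaviour of a max-plus automaton on finite words is governed by a computable rational exponent, and applied this to size-change systems. That a single quantity of this kind has a rational exponent is their discovery. Here we treat several competing quantities in one infinite model with eventualities, determine all possible trade-offs, and obtain a tight complexity bound. We use quasi-models~\cite{GKWZ03,GGL23}, the breakpoint construction~\cite{MH84}, Dilworth's theorem~\cite{Dil50}, factorisation forests~\cite{Sim90}, and the entropy argument familiar from Shearer's inequality~\cite{CGFS86}. The complexity bound relies on a theorem of Jecker~\cite{Jec21}, which Gimbert, Mascle and Totzke~\cite{GMT25} have put to a similar use for sequential flows.

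Section~\ref{sec:logic} defines growth spectra and gives an example. Section~\ref{sec:quasi} reduces counting histories to measuring antichains in quasi-models. Section~\ref{sec:towers} introduces finite certificates for growth rates and proves them sound and complete. Section~\ref{sec:realise} shows which spectra occur, Section~\ref{sec:complexity} settles the complexity, and Section~\ref{sec:conclusion} lists some open questions.

\section{Standpoint Linear Temporal Logic and Its Spectra}\label{sec:logic}

We first recall the logic and then define the quantities that we study. We write $[m]$ for $\{1,\dots,m\}$, and $x(A)$ for $\sum_{j\in A}x_j$. A \emph{weighting} of $[m]$ is a vector $x\in\mathbb{R}_{\ge0}^m$ with $x([m])=1$. A \emph{rational polytope} is the convex hull of finitely many rational points. Logarithms are binary.

\subsection{Language}

\begin{definition}[Formulae, Specification]
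Let $\Pv$ be a finite set of propositional variables, and let $\St$ be a finite set of standpoint symbols containing the universal standpoint $*$. Formulae are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\X\varphi\mid\varphi\U\varphi\mid\Diamond_s\varphi
\qquad(p\in\Pv,\ s\in\St).
\]
A \emph{specification} is a pair $\Phi=\langle\preceq,\varphi\rangle$, where $\varphi$ is a formula and $\preceq$ is a preorder on $\St$ with $s\preceq *$ for all $s$.
\end{definition}

The other Boolean connectives are abbreviations, as are $\F\psi=\top\U\psi$, $\G\psi=\neg\F\neg\psi$ and $\Box_s\psi=\neg\Diamond_s\neg\psi$. The preorder is the one generated by the sharpening statements. The set of subformulae of $\varphi$ is $\sub(\varphi)$.

\subsection{Semantics}

\begin{definition}[Model]
A \emph{temporal standpoint structure} $\M=\langle\Pi,\lambda\rangle$ consists of a set $\Pi$ of \emph{state sequences} $\sigma:\N\to2^\Pv$ and a non-empty set $\lambda(s)\subseteq\Pi$ for each $s\in\St$, with $\lambda(*)=\Pi$. The relation $\M,\sigma,i\models\psi$ treats variables, Boolean connectives, $\X$ and the non-strict $\U$ as $\ltl$ does on $\sigma$. Further, $\M,\sigma,i\models\Diamond_s\psi$ iff $\M,\sigma',i\models\psi$ for some $\sigma'\in\lambda(s)$. We call $\M$ a \emph{model} of $\langle\preceq,\varphi\rangle$ if $s\preceq t$ implies $\lambda(s)\subseteq\lambda(t)$, and $\M,\sigma,0\models\varphi$ for some $\sigma\in\Pi$.
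\end{definition}

\begin{definition}[Histories, Spectrum]
The number of \emph{histories} of length $n$ of a standpoint $s$ in $\M$ is
\[
h_s(n)=\bigl|\{\sigma(0)\cdots\sigma(n-1)\mid\sigma\in\lambda(s)\}\bigr|.
\]
The \emph{sharpening polytope} is $\K=\{\alpha\in[0,1]^\St\mid\alpha_s\le\alpha_t\text{ whenever }s\preceq t\}$. A \emph{gauge} is a non-decreasing unbounded function $g:\N\to\N\setminus\{0\}$. A vector $\alpha\in\K$ is \emph{achievable} for $\Phi$ if, for every gauge $g$, there is a model of $\Phi$ in which
\[
h_s(n)=O\bigl(n^{\alpha_s}+g(n)\bigr)\quad\text{for all }s\in\St.
\]
The \emph{growth spectrum} $\Sp(\Phi)$ is the set of achievable vectors. If $\Phi$ is satisfiable, the \emph{exponent} of $s$ is $\gamma_s(\Phi)=\inf\{\alpha_s\mid\alpha\in\Sp(\Phi)\}$.
\end{definition}

Restricting attention to $\K$ loses nothing, since $s\preceq t$ implies $h_s\le h_t$, and every satisfiable specification will turn out to have a model of at most linear growth. Variables that do not occur in $\varphi$ have no influence on the spectrum, because erasing them from a model increases no $h_s$.

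If all $\alpha_s$ are positive, achievability just says that some model has $h_s(n)=O(n^{\alpha_s})$ for all $s$. The gauge matters only at exponent $0$. For instance, $\G\Diamond_*p\wedge\Box_*\F\G\neg p$ has no finite model. It is, however, satisfied by the sequences $\{p\}^k\emptyset^\omega$ with $k$ ranging over any infinite set, however sparse, so its exponent is $0$.

\paragraph{Example.}
A factory makes one medical device per time step, and $\End$ marks the last device of each production lot. The German and Italian regulators agree on where the lots end, and neither can ever rule out that the current device is faulty:
\begin{equation}
\G(\Box_*\End\vee\Box_*\neg\End)\wedge\G\Diamond_\DE\Bad\wedge\G\Diamond_\IT\Bad.
\end{equation}
Germany holds that faults are isolated, so that no lot has two faulty devices:
\begin{equation}
\Box_\DE\G\bigl(\Bad\wedge\neg\End\to\X\neg(\neg\End\U\Bad)\bigr).
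\end{equation}
Italy holds that faults have a common cause, so that all faulty devices belong to one lot:
\begin{equation}
\Box_\IT\G\bigl(\Bad\to\G(\End\to\X\G\neg\Bad)\bigr).
\end{equation}
Among the first $n$ devices, Germany needs a different history for each member of the largest lot, and Italy needs one for each lot. Hence $h_\DE(n)\cdot h_\IT(n)\ge n$ in every model.

Conversely, fix $\theta\ge0$ and let the $k$-th lot have size $\lceil k^\theta\rceil$. Let Germany's $r$-th precisification blame the $r$-th device of each lot that has one, and let Italy's $k$-th precisification blame the whole $k$-th lot. Precisifications that have not yet blamed a device share their history. So $h_\DE(n)=O(n^{\theta/(1+\theta)})$ and $h_\IT(n)=O(n^{1/(1+\theta)})$. A single endless lot gives the limiting case $\alpha_\DE=1$, $\alpha_\IT=0$. The spectrum is therefore $\{\alpha\in\K\mid\alpha_\DE+\alpha_\IT\ge1\}$. Each regulator alone has exponent $0$, yet together they need $\Theta(\sqrt n)$ histories.

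\section{Counting Histories via Quasi-Models}\label{sec:quasi}

In this section and the next we fix $\Phi=\langle\preceq,\varphi\rangle$. We represent its models by walks in a finite graph, and we show that the number of histories can be read off a walk. The graph itself is a standard construction.

\begin{definition}[Atom]
An \emph{encoding} is a set $\varepsilon\subseteq\St$ that contains $*$ and is upward closed under $\preceq$. An \emph{atom} is a pair $a=\langle\varepsilon,\Delta\rangle$ of an encoding and a set $\Delta\subseteq\sub(\varphi)$ such that, for subformulae of the relevant form, $\neg\psi\in\Delta$ iff $\psi\notin\Delta$, and $\psi\wedge\chi\in\Delta$ iff $\psi,\chi\in\Delta$. We write $\psi\in a$ for $\psi\in\Delta$, and call $a$ an \emph{$s$-atom} if $s\in\varepsilon$. We write $a\to b$ if $a$ and $b$ have the same encoding and, for all $\X\psi$ and $\psi\U\chi$ in $\sub(\varphi)$:
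\begin{itemize}
\item $\X\psi\in a$ iff $\psi\in b$;
\item $\psi\U\chi\in a$ iff either $\chi\in a$, or both $\psi\in a$ and $\psi\U\chi\in b$.
\end{itemize}
The number of atoms is denoted by $q$. Note that $q\le2^{|\St|+|\sub(\varphi)|}$.
\end{definition}

\begin{definition}[Timestamp]
A \emph{timestamp} is a set $T$ of atoms such that:
\begin{description}
\item[T1] $T$ contains an $s$-atom for every $s\in\St$;
\item[T2] for $a\in T$ and $\Diamond_s\psi\in\sub(\varphi)$, we have $\Diamond_s\psi\in a$ iff some $s$-atom of $T$ contains $\psi$.
\end{description}
Its set of \emph{requests} is $\req(T)=\{(a,\psi\U\chi)\mid a\in T,\ \psi\U\chi\in a\}$.
\end{definition}

\begin{definition}[Quasi-Model Graph]
The \emph{nodes} are the pairs $(T,D)$ with $T$ a timestamp and $D\subseteq\req(T)$. There is an \emph{edge} from $(T,D)$ to $(T',D')$ if:
\begin{description}
\item[E1] each atom of $T$ has a $\to$-successor in $T'$, and each atom of $T'$ has a $\to$-predecessor in $T$;
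\item[E2] if $D=\emptyset$, then $D'=\req(T')$;
\item[E3] if $(a,\psi\U\chi)\in D$ and $\chi\notin a$, then $(b,\psi\U\chi)\in D'$ for some $b$ with $a\to b$.
\end{description}
A node is \emph{accepting} if $D=\emptyset$, and \emph{initial} if in addition some atom of $T$ contains $\varphi$. A \emph{quasi-model} is an infinite walk that starts in an initial node and visits accepting nodes infinitely often. A node is \emph{live} if it is reachable from an initial node and lies on a non-empty closed walk through an accepting node.
\end{definition}

We regard walks as words of edges, and write $u[i,j]$ for the part of $u$ between its nodes number $i$ and $j$, counting from $0$.

\begin{definition}[Width]
Let $u$ be a walk of length $n$ with timestamps $T_0,\dots,T_n$. A \emph{path} in $u$ is a sequence $a_i\to\dots\to a_j$ with $a_k\in T_k$. The set of \emph{vertices} of $u$ is $V(u)=\{(i,a)\mid0\le i<n,\ a\in T_i\}$, partially ordered by reachability along paths. A vertex $(i,a)$ is an \emph{$s$-vertex} if $a$ is an $s$-atom. The \emph{width} $w_s(u)$ is the largest size of an antichain of $s$-vertices.
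\end{definition}

Whether two vertices are comparable depends only on the timestamps from the first to the second. In particular, a factor of $u$ has width at most $w_s(u)$.

\begin{lemma}[From models to walks]\label{lem:down}
For every model of $\Phi$ there is a quasi-model $\zeta$ such that $w_s(\zeta[0,n])\le q\cdot h_s(n)$ for all $s$ and $n$.
\end{lemma}

\begin{proof}
The atom of $\sigma\in\Pi$ at time $i$ consists of $\{s\mid\sigma\in\lambda(s)\}$ and the subformulae true on $\sigma$ at $i$. Let $T_i$ be the set of all atoms at time $i$. We call these sets the \emph{timestamps of the model}. They satisfy T1, T2 and E1.

Put $D_0=\emptyset$. If $D_i=\emptyset$, define $D_{i+1}$ by E2. Otherwise, for each $(a,\psi\U\chi)\in D_i$ with $\chi\notin a$, choose a shortest path from $(i,a)$ to an atom containing $\chi$. One exists because $a$ is the atom of a state sequence. Let $D_{i+1}$ consist of the pairs $(b,\psi\U\chi)$, where $b$ is the second atom of the chosen path. The largest of these path lengths decreases at each step, so $D_i$ is empty infinitely often. We obtain a quasi-model $\zeta$.

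Each $\sigma\in\lambda(s)$ traces a path through the times $0,\dots,n-1$, and these paths cover the $s$-vertices of $\zeta[0,n]$. By induction on subformulae, the atom of $\sigma$ at time $i$ is determined by $\sigma(i)$, by $T_i$, and by the atom of $\sigma$ at time $i+1$. So each path is determined by a history and a last atom. There are thus at most $q\cdot h_s(n)$ paths, and an antichain meets each of them at most once.
\end{proof}

The converse needs more care, since a single model has to be economical for all $n$ at once and has to fulfil all eventualities. We use Dilworth's theorem~\cite{Dil50}: a finite partial order whose antichains have size at most $k$ is a union of at most $k$ chains.

\begin{lemma}[From walks to models]\label{lem:up}
For every quasi-model $\zeta$ and every gauge $g$, there is a model of $\Phi$ in which $h_s(n)=O\bigl(w_s(\zeta[0,n])+g(n)\bigr)$ for all $s$.
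\end{lemma}

\begin{proof}
Let the nodes of $\zeta$ be $(T_i,D_i)$. A \emph{run} is an infinite path $a_0\to a_1\to\cdots$ in $\zeta$ such that $\psi\U\chi\in a_i$ implies $\chi\in a_j$ for some $j\ge i$.

We first show that every finite path starting at time $0$ extends to a run. Along any path, $\psi\U\chi$ persists until $\chi$ occurs. Suppose that $\psi\U\chi$ belongs to the last atom of a finite path. Extend the path arbitrarily, using E1, until it has just left an accepting node. If $\chi$ has not occurred, then by E2 the request now belongs to the current set $D_i$. By E3 we can keep it in these sets until $\chi$ occurs, and this must happen before the next accepting node. Treating the until-formulae in rotation, with at least one step in each round, produces a run.

Next, any set of runs that covers all vertices of $\zeta$ yields a model. Map each run to the sequence of its sets of propositional variables, and let $\lambda(s)$ consist of the images of the runs whose encoding contains $s$. By induction on $\psi\in\sub(\varphi)$, the image of a run satisfies $\psi$ at time $i$ iff the atom of the run at time $i$ contains $\psi$. The temporal cases follow from the definitions of $\to$ and of runs, and the case of $\Diamond_s$ follows from T2 and the covering. The sets $\lambda(s)$ are non-empty by T1, and they respect $\preceq$ because encodings are upward closed. As $\zeta$ starts in an initial node, this is a model of $\Phi$.

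It remains to choose the runs. Fix one predecessor for every vertex of positive time. Consider an encoding $\varepsilon$. Let $f(n)$ be $g(n)$ plus the largest size of an antichain of vertices of $\zeta[0,n]$ with encoding $\varepsilon$. As $f$ is a gauge, the sets
\[
I_k=\{i\in\N\mid2^k\le f(i+1)<2^{k+1}\}\qquad(k\ge0)
\]
are finite, possibly empty intervals that partition $\N$. By Dilworth's theorem and E1, the vertices with encoding $\varepsilon$ and time in $I_k$ are covered by fewer than $2^{k+1}$ paths, each spanning $I_k$. Extend each of these paths backwards to time $0$ along the fixed predecessors, and then forwards to a run.

Suppose that $n-1\in I_k$. Fewer than $2^{k+2}\le4f(n)$ runs were created for $I_0,\dots,I_k$. For a run created for a later interval, the first $n$ atoms are determined by the atom at time $n-1$. So the runs with encoding $\varepsilon$ have at most $4f(n)+q$ prefixes of length $n$. If $s\in\varepsilon$, then $f(n)\le w_s(\zeta[0,n])+g(n)$. Summing over the encodings that contain $s$ gives the bound.
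\end{proof}

Since $w_s(\zeta[0,n])\le qn$, the two lemmas show that every satisfiable specification has a model with $h_*(n)=O(n)$.

\section{Soundness and Completeness of Towers}\label{sec:towers}

We now look for long walks of small width. They will come from nested loops, each iterated at its own rate.

For a walk $u$ of length $n$, let $\rho(u)$ be the set of pairs $(a_0,a_n)$ joined by a path $a_0\to\dots\to a_n$ in $u$. Composing relations from left to right, we have $\rho(uu')=\rho(u)\rho(u')$. For $v=(i,a)\in V(u)$, put
\[
\In_u(v)=\{b\mid(b,a)\in\rho(u[0,i])\},\qquad
\Out_u(v)=\{b\mid(a,b)\in\rho(u[i,n])\}.
\]
We call this pair of sets the \emph{interface} of $v$ in $u$.

\begin{definition}[Loop]
A \emph{loop} is a non-empty closed walk $c$ such that $\rho(c)$ is idempotent. A vertex $v\in V(c)$ is \emph{recurrent in $c$} if $\Out_c(v)\times\In_c(v)$ meets $\rho(c)$, and \emph{transient in $c$} otherwise.
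\end{definition}

Intuitively, when a loop is iterated, one precisification can visit a recurrent vertex again and again. A transient vertex uses up a new precisification every time.

\begin{lemma}[Comparability]\label{lem:compare}
Consider a concatenation of loops that all have the same relation $e$. Let $v$ and $v'$ be vertices of the $i$-th and $i'$-th loop, where $i<i'$, and suppose that they have the same interface in their respective loops. If they are transient, then they are incomparable. If they are recurrent and $i'\ge i+2$, then they are comparable.
\end{lemma}

\begin{proof}
Let the interface be $(\In,\Out)$. If $i'\ge i+2$, the walk between the two loops has relation $e$, so the vertices are comparable iff $\Out\times\In$ meets $e$. If $i'=i+1$ and they are comparable, there is some $b\in\Out\cap\In$. A path through $v$ then gives $(b,b)\in e$, so they are recurrent.
\end{proof}

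\begin{definition}[Tower]
A \emph{tower} $\tau$ of \emph{height} $m\ge1$ consists of loops $c_1,\dots,c_m$ on live nodes, with relations $e_j=\rho(c_j)$, and of factorisations $c_{j+1}=l_jc_jr_j$ for $j<m$ such that
\begin{equation}\label{eq:absorb}
\rho(l_j)\,e_j=\rho(l_j),\qquad e_j\,\rho(r_j)=\rho(r_j).
\end{equation}
The factorisations give inclusions $V(c_1)\subseteq\dots\subseteq V(c_m)$. For $v\in V(c_m)$, let
\[
A(v)=\{j\in[m]\mid v\in V(c_j)\text{ and $v$ is transient in }c_j\}.
\]
The \emph{polytope of $\tau$} is the set $P_\tau$ of those $\alpha\in\K$ for which some weighting $x$ of $[m]$ satisfies
\begin{equation}\label{eq:lp}
x(A(v))\le\alpha_s\quad\text{for all $s\in\St$ and all $s$-vertices $v$ of $c_m$.}
\end{equation}
\end{definition}

Being a projection of a rational polytope, $P_\tau$ is a rational polytope. It is upward closed in $\K$.

Any level $j$ can be \emph{deleted} from a tower of height at least $2$. We omit $c_j$ and, if $1<j<m$, use the factorisation $c_{j+1}=(l_jl_{j-1})\,c_{j-1}\,(r_{j-1}r_j)$. This preserves~\eqref{eq:absorb}. It adds no vertices, and for each remaining vertex it replaces $A(v)$ by $A(v)\setminus\{j\}$, up to renumbering.

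To bound the height, we need two facts about the monoid of binary relations on $q$ elements. Write $e\ge_{\mathcal J}f$ if $f=yey'$ for some relations $y,y'$.
\begin{description}
\item[J1] A strictly $\ge_{\mathcal J}$-decreasing chain of idempotents has at most $m_0=(q^2+q+2)/2$ elements \cite[Theorem~2 and Appendix~B]{Jec21}.
\item[J2] If $e$ and $e'$ are idempotents with $e'=ee'e$ and $e'\ge_{\mathcal J}e$, then $e'=e$.
\end{description}
Fact J2 holds in every finite monoid: by stability the two elements are $\mathcal H$-equivalent, and an $\mathcal H$-class has at most one idempotent (see~\cite{Pin86}).

\begin{lemma}[Short towers]\label{lem:short}
For every tower $\tau$ there is a tower $\tau'$ of height at most $m_0$ with $P_\tau\subseteq P_{\tau'}$.
\end{lemma}

\begin{proof}
It suffices to delete one level when $m>m_0$. Since $e_1\ge_{\mathcal J}\dots\ge_{\mathcal J}e_m$, J1 gives a $j$ with $e_{j+1}\ge_{\mathcal J}e_j$. Write $e=e_j$, $f=e_{j+1}$, $L=\rho(l_j)$ and $R=\rho(r_j)$, so that $f=LeR=LR$. Put $e'=RfL$. Then $e'e'=Rf^3L=e'$, and $ee'e=e'$ by~\eqref{eq:absorb}. Moreover $Le'R=f^3=f$, so $e'\ge_{\mathcal J}f\ge_{\mathcal J}e$. By J2, $RfL=e$.

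A vertex $v\in V(c_j)$ is recurrent in $c_{j+1}$ iff $\Out_{c_j}(v)\times\In_{c_j}(v)$ meets $RfL$, that is, iff it is recurrent in $c_j$. Hence every set $A(v)$ that contains $j$ also contains $j+1$. Delete level $j+1$, and in any weighting add its weight to that of level $j$. No left-hand side of~\eqref{eq:lp} increases.
\end{proof}

Let $\mathcal R$ be the union of all the polytopes $P_\tau$. Each $P_\tau$ depends only on the height of $\tau$ and on the set of pairs $(s,A(v))$ occurring in~\eqref{eq:lp}. By Lemma~\ref{lem:short}, $\mathcal R$ is therefore a \emph{finite} union of rational polytopes, and in particular it is compact. We shall prove that $\mathcal R=\Sp(\Phi)$.

\subsection{Soundness}

To achieve a point of $P_\tau$, we iterate the loop of level $j$ about $n^{x_j}$ times. We leave the tower only rarely, in order to visit an accepting node.

\begin{theorem}[Soundness]\label{thm:sound}
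$\mathcal R\subseteq\Sp(\Phi)$.
\end{theorem}

\begin{proof}
Let $\alpha\in P_\tau$ be witnessed by $x$, and let $g$ be a gauge. After deleting the levels of weight $0$, we may assume that all $x_j$ are positive. For $k\ge1$ put $N_{j,k}=\lceil2^{kx_j}\rceil$, and define
\[
b_{1,k}=c_1,\qquad b_{j+1,k}=l_j\,(b_{j,k})^{N_{j,k}}\,r_j,\qquad u_k=(b_{m,k})^{N_{m,k}}.
\]
We call $u_k$ the $k$-th \emph{stage}, and the occurrences of $b_{j,k}$ introduced by this definition its \emph{$j$-blocks}. The stage has length at least $\prod_jN_{j,k}\ge2^k$.

Every vertex of $u_k$ is a copy of a vertex $v\in V(c_m)$. If $j_0$ is least with $v\in V(c_{j_0})$, the copies of $v$ are indexed by the tuples $(i_{j_0},\dots,i_m)$ with $i_j\in[N_{j,k}]$. By induction on $j$, we have $\rho(b_{j,k})=e_j$, and for $j\ge j_0$ each copy has the same interface in its $j$-block as $v$ has in $c_j$. Indeed, by~\eqref{eq:absorb} the $j$-blocks to the left of a given one are absorbed by $\rho(l_j)$, and those to its right by $\rho(r_j)$. For a vertex of $l_j$ or $r_j$, it is enough that $(b_{j,k})^{N_{j,k}}$ has the same relation as $c_j$.

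Take two distinct copies of $v$ in $u_k$ whose indices agree on $A(v)$ and have equal parities elsewhere. At the highest level $j$ where they differ, $v$ is recurrent and the two $j$-blocks are at distance at least $2$. By Lemma~\ref{lem:compare} the copies are comparable. So the number of copies of $v$ from $u_k$ in an antichain is at most
\begin{equation}\label{eq:copies}
2^m\prod_{j\in A(v)}N_{j,k}\ \le\ 4^m\,2^{k\,x(A(v))}.
\end{equation}

The first node $z$ of $c_m$ is live. Choose a walk $\pi$ from an initial node to $z$, and a non-empty closed walk $d$ from $z$ through an accepting node. Choose $1\le k_1<k_2<\cdots$ with $g(k_i)\ge i$. Let $d_k$ be the \emph{detour} $d$ if $k$ is one of the $k_i$, and the empty walk otherwise. Then
\[
\zeta=\pi\,u_1d_1\,u_2d_2\cdots
\]
is a quasi-model. The $i$-th detour starts after time $k_i$, so at most $g(n)$ detours meet $\zeta[0,n]$. If $u_k$ meets $\zeta[0,n]$, then $2^{k-1}\le n$.

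Consider an antichain of $s$-vertices in $\zeta[0,n]$. It has $O(g(n))$ elements in $\pi$ and in the detours. The rest are copies of the finitely many $s$-vertices $v$ of $c_m$, and we count them for each $v$.
\begin{itemize}
\item If $A(v)\ne\emptyset$, then $0<x(A(v))\le\alpha_s$. Summing~\eqref{eq:copies} over the stages gives a geometric series with sum $O(n^{\alpha_s})$.
\item If $A(v)=\emptyset$, then $v$ is recurrent in $c_m$. The detours divide the stages meeting $\zeta[0,n]$ into at most $g(n)+1$ groups, each a concatenation of $m$-blocks with relation $e_m$. By Lemma~\ref{lem:compare}, the antichain has copies of $v$ in at most two $m$-blocks of each group. By~\eqref{eq:copies}, it has $O(g(n))$ copies of $v$ in all.
\end{itemize}
Hence $w_s(\zeta[0,n])=O(n^{\alpha_s}+g(n))$ for every $s$, and Lemma~\ref{lem:up} supplies the model.
\end{proof}

\subsection{Completeness}

We now show that an irregular walk cannot do better than a regularly iterated tower. The first step extracts a weighting from an irregular set of tuples. Its weights come from the conditional entropies of the coordinates of a random tuple. For two distinct tuples in $\N^m$, their \emph{top difference} is the greatest coordinate at which they differ.

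\begin{lemma}[Extraction of a weighting]\label{lem:entropy}
Let $\Lambda\subseteq\N^m$ be finite, with $|\Lambda|\ge2$. There is a weighting $x$ of $[m]$ with the following property. For every $A\subseteq[m]$ there is a set $\Lambda_A\subseteq\Lambda$ of size at least $|\Lambda|^{x(A)}$ in which any two distinct tuples have their top difference in $A$.
\end{lemma}

\begin{proof}
By induction on $m\ge0$, we find for every finite non-empty $\Lambda$ a vector $\eta\in\mathbb R_{\ge0}^m$ with $\eta([m])=\log|\Lambda|$, and sets $\Lambda_A$ with all top differences in $A$ and $\log|\Lambda_A|\ge\eta(A)$. The lemma follows with $x=\eta/\log|\Lambda|$.

For $m=0$ the set $\Lambda$ is a singleton. For $m>0$, partition $\Lambda$ by the last coordinate into non-empty classes $\Lambda^i$, and put $p_i=|\Lambda^i|/|\Lambda|$. The induction hypothesis, applied to the first $m-1$ coordinates, gives vectors $\eta^i$ and sets $\Lambda^i_B\subseteq\Lambda^i$. Define
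\[
\eta_m=-\sum_ip_i\log p_i,\qquad\eta_j=\sum_ip_i\eta^i_j\quad(j<m).
\]
Then $\eta([m])=\sum_ip_i\log(|\Lambda^i|/p_i)=\log|\Lambda|$.

If $m\notin A$, let $\Lambda_A$ be the largest of the sets $\Lambda^i_A$. Then $\log|\Lambda_A|\ge\sum_ip_i\eta^i(A)=\eta(A)$. If $m\in A$, put $B=A\setminus\{m\}$ and $\Lambda_A=\bigcup_i\Lambda^i_B$. All its top differences lie in $A$, and concavity of the logarithm gives
\[
\log|\Lambda_A|=\log\sum_ip_i\frac{|\Lambda_B^i|}{p_i}\ \ge\ \sum_ip_i\bigl(\eta^i(B)-\log p_i\bigr)=\eta(A).\qedhere
\]
\end{proof}

The tuples will come from Simon's factorisation forest theorem~\cite{Sim90}. It states that, for every morphism from the non-empty words over a finite alphabet to a finite semigroup, there is a bound $H$ such that every such word has a \emph{factorisation tree} of height at most $H$. In this tree the root is the word and the leaves are its letters. Every other factor is the concatenation of its children, and it has either two children, or at least three children that all have the same idempotent image.

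\begin{lemma}[Extraction of a tower]\label{lem:extract}
There is a constant $C\ge1$, depending only on $\Phi$, with the following property. For every walk $u$ on live nodes of length $n>C$, there is an $\alpha\in\mathcal R$ such that $w_s(u)\ge n^{\alpha_s}/C$ for all $s$.
\end{lemma}

\begin{proof}
Map each non-empty walk $u'$ from $z$ to $z'$ to the triple $(z,\rho(u'),z')$, and map all other words of edges to a zero. This is a morphism to a finite semigroup, and the walks with idempotent image are the loops. Take a factorisation tree of $u$ of height at most $H$.

Call a non-root factor \emph{middle} if it is neither the first nor the last child of its parent. For a leaf $\ell$, list the middle factors on its branch from the bottom up as $c_1(\ell),\dots,c_m(\ell)$. Each $c_j(\ell)$ is a loop, and it has immediate siblings on both sides with the same relation. For $j<m$ these siblings lie within $c_{j+1}(\ell)$, which gives~\eqref{eq:absorb}. So if $m\ge1$, the list is a tower $\tau(\ell)$.

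The \emph{description} of a vertex of this tower consists of its encoding, the least $j_0$ such that it belongs to $c_{j_0}(\ell)$, and its interfaces in $c_j(\ell)$ for $j_0\le j\le m$. The \emph{signature} of $\ell$ consists of:
\begin{itemize}
\item the word over $\{\text{first},\text{middle},\text{last}\}$ that describes its branch;
\item the relations of $c_1(\ell),\dots,c_m(\ell)$;
\item if $m\ge1$, the set of descriptions of the vertices of $c_m(\ell)$.
\end{itemize}
As the height is bounded, so is the number of signatures, say by $C$. Let $\Lambda$ be a largest set of leaves with a common signature. Then $|\Lambda|\ge n/C>1$.

A leaf $\ell\in\Lambda$ is determined by the tuple $(i_1,\dots,i_m)$, where $i_j$ is the position of $c_j(\ell)$ among its siblings. So $m\ge1$, and we may regard $\Lambda$ as a subset of $\N^m$. If $\ell$ and $\ell'$ have top difference $j$, then $c_j(\ell)$ and $c_j(\ell')$ are distinct siblings. Let $x$ be given by Lemma~\ref{lem:entropy}. Fix $\ell_0\in\Lambda$, put $\tau=\tau(\ell_0)$, and let $\alpha_s$ be the maximum of $x(A(v))$ over the $s$-vertices $v$ of $c_m(\ell_0)$. Encodings are upward closed, so $\alpha\in\K$, and hence $\alpha\in P_\tau$.

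Given $s$, choose $v$ attaining this maximum. For each $\ell\in\Lambda_{A(v)}$, choose a vertex $v_\ell$ of $\tau(\ell)$ with the same description as $v$. Two distinct leaves $\ell,\ell'\in\Lambda_{A(v)}$ have a top difference $j\in A(v)$. Then $v_\ell$ and $v_{\ell'}$ lie in the distinct siblings $c_j(\ell)$ and $c_j(\ell')$, where they have the same interface and are transient. By Lemma~\ref{lem:compare} they are incomparable. Therefore
\[
w_s(u)\ge|\Lambda_{A(v)}|\ge(n/C)^{\alpha_s}\ge n^{\alpha_s}/C.\qedhere
\]
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
$\Sp(\Phi)=\mathcal R$. Moreover, for every model of $\Phi$ there is a $\delta>0$ such that, for every $n\ge1$, some $\beta\in\Sp(\Phi)$ satisfies $h_s(n)\ge\delta\,n^{\beta_s}$ for all $s$.
\end{theorem}

\begin{proof}
We first prove the second claim with $\mathcal R$ in place of $\Sp(\Phi)$. Let $\zeta$ be given by Lemma~\ref{lem:down}. From some time $n_0$ on, every node of $\zeta$ occurs infinitely often and is therefore live. For $n>2\max(n_0,C)$, Lemma~\ref{lem:extract} applies to $\zeta[n_0,n]$ and gives a $\beta\in\mathcal R$ with
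\[
h_s(n)\ge w_s(\zeta[n_0,n])/q\ge n^{\beta_s}/(2Cq)\quad\text{for all }s.
\]
Decreasing the constant takes care of the finitely many other $n$.

Now let $\alpha\in\Sp(\Phi)$, and take a model that witnesses this for the gauge $\lceil\log(n+2)\rceil$. For each $n$, let $\beta^n\in\mathcal R$ be as above. Then $\limsup_n\beta^n_s\le\alpha_s$ for all $s$. As $\mathcal R$ is compact, it contains a point $\beta\le\alpha$, and as it is upward closed in $\K$, it contains $\alpha$. The other inclusion is Theorem~\ref{thm:sound}.
\end{proof}

The second claim says that a model cannot escape the spectrum even along a sparse sequence of times. Projecting to one coordinate answers our first question.

\begin{corollary}\label{cor:exponent}
Let $\Phi$ be satisfiable and $s\in\St$. Then $\gamma=\gamma_s(\Phi)$ is rational, and $h_s(n)=\Omega(n^\gamma)$ in every model. If $\gamma>0$, some model has $h_s(n)=\Theta(n^\gamma)$. If $\gamma=0$, then for every gauge $g$ some model has $h_s(n)=O(g(n))$.
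\end{corollary}

\begin{proof}
On a non-empty finite union of rational polytopes, a coordinate attains a rational minimum. The lower bound follows from Theorem~\ref{thm:complete}. The upper bounds follow from the achievability of a minimising vector, with a logarithmic gauge when $\gamma>0$.
\end{proof}

\begin{corollary}\label{cor:periodic}
If $\gamma_s(\Phi)>0$, then $h_s(n)=\Omega(n)$ in every model of $\Phi$ whose sequence of timestamps is ultimately periodic.
\end{corollary}

\begin{proof}
Let $\zeta$ be the quasi-model constructed in Lemma~\ref{lem:down}. Beyond the preperiod, some node of $\zeta$ repeats at a distance that is a multiple of the period. A suitable power $c$ of the closed walk in between is a loop. So $\zeta$ has the same timestamps, and hence the same widths, as a walk $\pi c^\omega$.

If all $s$-vertices of $c$ were recurrent, $w_s(\zeta[0,n])$ would be bounded by Lemma~\ref{lem:compare}. Lemma~\ref{lem:up} would then give a model with $h_s(n)=O(\log n)$, contradicting Corollary~\ref{cor:exponent}. So some $s$-vertex is transient, and its copies form antichains of linear size. Lemma~\ref{lem:down} gives the claim.
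\end{proof}

\section{Realising Spectra}\label{sec:realise}

We know that a spectrum is an upward closed finite union of rational polytopes. We now show that there is no other restriction. The first step generalises the production lots of Section~\ref{sec:logic} to $m$ nested levels.

\begin{lemma}[Set systems]\label{lem:systems}
Fix $\St$ and $\preceq$. Let $m\ge1$, and let $\mathcal A_s$ be a family of subsets of $[m]$ for each $s\in\St$. There is a formula $\varphi$ such that $\Sp(\langle\preceq,\varphi\rangle)$ consists of those $\alpha\in\K$ for which some weighting $x$ satisfies $x(A)\le\alpha_s$ for all $s\in\St$ and $A\in\mathcal A_s$.
\end{lemma}

\begin{proof}
We use variables $y_1,\dots,y_m$, and a variable $p_{s,A}$ for each $s\in\St$ and $A\in\mathcal A_s$. Put $Y_j=y_1\vee\dots\vee y_j$. Let $\varphi$ be the conjunction of the following formulae, for all $s\in\St$, $A\in\mathcal A_s$ and $j\in A$:
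\begin{gather}
\G\bigvee_{k\in[m]}\Box_*\Bigl(y_k\wedge\bigwedge_{k'\ne k}\neg y_{k'}\Bigr),\label{eq:clock}\\
\G\Diamond_s\,p_{s,A},\label{eq:witness}\\
\Box_*\G\Bigl(p_{s,A}\to\neg\X\bigl(Y_j\U(y_j\wedge(Y_j\U(Y_j\wedge p_{s,A})))\bigr)\Bigr).\label{eq:apart}
\end{gather}
By~\eqref{eq:clock}, each time point has a \emph{level} in $[m]$ on which all state sequences agree. For $i<i'$, let $\sep(i,i')$ be the greatest level of a time in the interval $(i,i']$. The formulae~\eqref{eq:apart} say that no state sequence has $p_{s,A}$ at two times $i<i'$ with $\sep(i,i')\in A$.

\emph{Necessity.} Take a model and $n\ge2$. Map each time $i<n$ to the tuple whose $j$-th coordinate counts the times of level $j$ in $(0,i]$. This map is injective, and the tuples of $i<i'$ have top difference $\sep(i,i')$. Lemma~\ref{lem:entropy} gives a weighting $x^n$ and, for each $A$, at least $n^{x^n(A)}$ times below $n$ whose pairwise values of $\sep$ lie in $A$. If $A\in\mathcal A_s$, the witnesses for~\eqref{eq:witness} at these times have distinct histories of length $n$. Hence $h_s(n)\ge n^{x^n(A)}$. If $\alpha$ is achievable, apply this to a model for a logarithmic gauge. Any accumulation point $x$ of the weightings $x^n$ then satisfies the required inequalities.

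\emph{Sufficiency.} Let $\alpha\in\K$ and $x$ satisfy the inequalities. Divide time into stages $k=1,2,\dots$. Stage $k$ enumerates the tuples of $\prod_j[\lceil2^{kx_j}\rceil]$ lexicographically, with coordinate $m$ the most significant. The first time of a stage gets any level of positive weight. The level of every other time is the top difference between its tuple and the preceding one. Within a stage, $\sep$ is then the top difference of the tuples. Levels of weight $0$ never occur.

For each pair $(s,A)$ with $A\in\mathcal A_s$, we colour the times. If $x(A)=0$, they all get the same colour. Otherwise, the colour of a time consists of its stage and the restriction of its tuple to $A$. In both cases, times $i<i'$ of equal colour have $\sep(i,i')\notin A$. Stage $k$ has length at least $2^k$ and uses at most $2^m2^{k\,x(A)}$ colours. So in both cases $O(n^{x(A)})$ colours occur before time $n$.

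Let $\sigma_0$ be the sequence in which only the variable $y_j$ of the current level $j$ is true. For each pair $(s,A)$ and each of its colours, form a sequence by adding $p_{s,A}$ to $\sigma_0$ at the times of that colour. Let $\lambda(t)$ consist of $\sigma_0$ and the sequences formed for pairs $(s,A)$ with $s\preceq t$. This is a model of $\langle\preceq,\varphi\rangle$. A sequence whose colour has not yet occurred shares its history with $\sigma_0$. Since $x(A)\le\alpha_s\le\alpha_t$ for $s\preceq t$ and $A\in\mathcal A_s$, we get $h_t(n)=O(n^{\alpha_t})$.
\end{proof}

\begin{theorem}[Characterisation of spectra]\label{thm:characterisation}
Fix $\St$ and $\preceq$. A set $Z\subseteq\K$ is the growth spectrum of some specification $\langle\preceq,\varphi\rangle$ iff it is a finite union of rational polytopes and is upward closed in $\K$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:complete}. For sufficiency, note that an unsatisfiable formula has the empty spectrum. Also, the spectrum of a disjunction is the union of the spectra of the disjuncts: if a vector fails for them with gauges $g_1$ and $g_2$ respectively, it fails for the disjunction with the gauge $\min(g_1,g_2)$. So it is enough to realise the upward closure in $\K$ of the convex hull of rational points $\beta^1,\dots,\beta^r\in\K$.

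Let $N$ be a common denominator of their coordinates. Put $m=rN$ and identify $[m]$ with $[r]\times\mathbb Z_N$ in any way. Let $\mathcal A_s$ consist of the sets
\[
A_{s,k}=\{(i,\,k+l\bmod N)\mid i\in[r],\ l\in\N,\ l<N\beta^i_s\}\qquad(k\in\mathbb Z_N).
\]
For a weighting $x$, put $\mu_i=x(\{i\}\times\mathbb Z_N)$. The average of $x(A_{s,k})$ over $k$ is $\sum_i\mu_i\beta^i_s$. Hence the inequalities of Lemma~\ref{lem:systems} imply $\alpha\ge\sum_i\mu_i\beta^i$. Conversely, suppose that $\alpha\ge\sum_i\mu_i\beta^i$ for a weighting $\mu$ of $[r]$. Giving each $(i,k)$ the weight $\mu_i/N$ yields $x(A_{s,k})=\sum_i\mu_i\beta^i_s\le\alpha_s$ for all $s$ and $k$. So the formula of Lemma~\ref{lem:systems} has the required spectrum.
\end{proof}

In particular, every rational in $[0,1]$ is the exponent of a formula that uses only the universal standpoint, that is, of a formula of $\ltl\times\mathrm{S5}$.

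\section{Computational Complexity}\label{sec:complexity}

The quasi-model graph may have doubly exponential size, and the loops of a tower may be very long. Neither has to be stored. By Lemma~\ref{lem:short}, it suffices to remember polynomially many relations on atoms, measured in $q$.

\begin{lemma}\label{lem:algorithm}
Given $\Phi$ and a rational vector $\alpha\in\K$ in binary, we can decide whether $\alpha\in\Sp(\Phi)$ in space polynomial in $q$ and the length of the input.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:complete} and Lemma~\ref{lem:short}, we must decide whether~\eqref{eq:lp} has a solution for some tower of height $m\le m_0$. The constraints on $x$ have coefficients $0$ and $1$, and their right-hand sides are among $0$, $1$ and the $\alpha_s$. If they are feasible, Cramer's rule shows that an extreme point of the feasible set has bit length polynomial in $m$ and the length of $\alpha$.

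We give a non-deterministic procedure. It guesses $m$, such a weighting $x$, and a node, which it checks to be live by guessing the required walks one node at a time. From this node it guesses $c_m$ edge by edge, along with properly nested starting and ending positions for $c_1,\dots,c_{m-1}$. For every $c_j$ that has started and not yet ended, it stores:
\begin{itemize}
\item the first node of $c_j$;
\item the relation $\rho_j^-$ of the part of $c_j$ already read;
\item a guess $\rho_j^+$ for the relation of the remaining part.
\end{itemize}
At each edge it checks that the old $\rho_j^+$ is the relation of the edge composed with the new $\rho_j^+$. At the end of $c_j$ it checks that $\rho_j^+$ is the identity on the current timestamp. By backward induction, all these guesses are correct in an accepting computation.

The stored data suffice to verify that we have a tower. We have $e_j=\rho_j^-\rho_j^+$, so the procedure can check that $c_j$ is non-empty and closed and that $e_j$ is idempotent. It can also check~\eqref{eq:absorb}, because $\rho(l_j)$ is the value of $\rho_{j+1}^-$ when $c_j$ starts, and $\rho(r_j)$ is the value of $\rho_{j+1}^+$ when $c_j$ ends.

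Before reading an edge, the procedure goes through the vertices $v$ at the current time. The relations $\rho_j^-$ and $\rho_j^+$ give the interface of $v$ in each loop that contains this edge, and hence they give $A(v)$. So~\eqref{eq:lp} can be checked for $v$. The procedure accepts if $c_m$ ends and all checks have succeeded.

Besides $x$, it stores $O(m_0)=O(q^2)$ nodes and relations. Savitch's theorem~\cite{Sav70} makes it deterministic at a quadratic cost in space.
\end{proof}

\begin{theorem}\label{thm:complexity}
Deciding whether a given rational vector, written in binary, belongs to the growth spectrum of a given specification is $\expspace$-complete. The exponents of a satisfiable specification are computable in exponential space. Distinguishing $\gamma_*=0$ from $\gamma_*=1$ is already $\expspace$-hard for satisfiable specifications with $\St=\{*\}$.
\end{theorem}

\begin{proof}
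Membership in $\expspace$ follows from Lemma~\ref{lem:algorithm}.

For some tower of height $m\le m_0$, the exponent $\gamma_s(\Phi)$ is the least $\gamma$ such that a weighting satisfies $x(A(v))\le\gamma$ for all $s$-vertices $v$. This is a linear program with $m+1$ variables and entries in $\{0,1,-1\}$. Its optimum has denominator at most $(m_0+1)!$, a number with exponentially many bits. For each fraction $\gamma\in[0,1]$ with such a denominator, consider the vector with $\alpha_t=\gamma$ for $t\preceq s$ and $\alpha_t=1$ otherwise. It is the greatest point of $\K$ with $\alpha_s\le\gamma$, so it is achievable iff $\gamma_s(\Phi)\le\gamma$. We test these vectors by Lemma~\ref{lem:algorithm} and return the least successful $\gamma$.

For hardness, we reduce from the satisfiability of formulae with $\St=\{*\}$, which is $\expspace$-hard \cite[Lemma~1 and Corollary~2]{DW24}. Let $\psi$ be such a formula, with $k$ variables, and let $y$ be a fresh variable. Let $(\cdot)^y$ be the translation that fixes variables, commutes with $\neg$, $\wedge$ and $\Diamond_*$, and has
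\[
(\X\chi)^y=\X\bigl(\neg y\U(y\wedge\chi^y)\bigr),\qquad
(\chi_1\U\chi_2)^y=(y\to\chi_1^y)\U(y\wedge\chi_2^y).
\]
Put $\psi'=y\wedge\G\F y\wedge\G(\Box_*y\vee\Box_*\neg y)\wedge\psi^y$. The first three conjuncts say that, on every sequence, $y$ holds at exactly the same times $0=n_0<n_1<\cdots$. In that case, by induction, $\chi^y$ holds at time $n_i$ iff $\chi$ holds at time $i$ in the structure obtained by deleting all other times. So $\psi'$ is unsatisfiable if $\psi$ is.

Suppose that $\psi$ has a model, and let $g$ be a gauge. Choose $0=n_0<n_1<\cdots$ with $g(n_i)\ge2^{k(i+1)}$ for $i\ge1$. In each sequence, move the state at time $i$ to time $n_i$, add $y$ to it, and leave the other states empty. This gives a model of $\psi'$ in which $h_*(n)\le2^{k(i+1)}$ for $n_i<n\le n_{i+1}$. Hence $h_*(n)=O(g(n))$, and $\psi'$ has exponent $0$.

Finally, let $\vartheta=\G\Diamond_*(p\wedge\X\G\neg p)$, a simplified form of the formula in \cite[Proposition~6]{DW24}. It is satisfiable. In any model, its witnesses for two times $i<i'<n$ differ at time $i'$, so $h_*(n)\ge n$. Therefore $\psi'\vee\vartheta$ is always satisfiable, and its exponent is $0$ if $\psi$ is satisfiable and $1$ otherwise. This also proves that membership in the spectrum is $\expspace$-hard.
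\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The small model property of standpoint logic survives the addition of time as a growth law. Each standpoint of a satisfiable specification needs either a rational power of $n$ histories or arbitrarily slowly growing numbers of them. The trade-offs between standpoints are piecewise linear in the exponents, and every rational trade-off of this kind that respects sharpening occurs. Deciding whether a vector of exponents is achievable has the same complexity as deciding satisfiability.

Several questions remain open. Our spectra do not distinguish a finite standpoint from one that grows arbitrarily slowly, and one could ask for the exponents of some standpoints when others are required to be finite. It would also be interesting to know whether Theorem~\ref{thm:characterisation} still holds when the sets $\lambda(s)$ must be topologically closed. Finally, Corollary~\ref{cor:periodic} shows that a reasoner has to go beyond lassos if it is to return models of optimal growth. Towers are finite descriptions from which such models can be built, and it would be useful to search for them symbolically.

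\end{document}
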